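# FACTORIAL AND EXPONENTIAL LOWER BOUNDS FOR OPTIMIZATION OVER MAXIMAL FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear function can be minimized over the maximal flows of a network with $m$ inner nodes by trying $(m+1)!$ node orders. If the network is acyclic or the function is a weighted flow value, $2^m$ cuts suffice. We prove that, when parallel arcs are allowed, linear programming cannot do essentially better. For every $\varepsilon>0$ there are networks with polynomially many arcs for which every linear program describing the convex hull of the maximal flows, with any auxiliary variables, has at least $(m!)^{1-\varepsilon}$ inequalities. For acyclic networks the corresponding bound is $2^{(1-\varepsilon)m}$. With more parallel arcs, and assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, the same constructions exclude running time $m^{o(m)}$ for linear objectives and $2^{o(m)}$ for weighted flow values, up to factors polynomial in the input length. For the unweighted minimum maximal flow problem we prove a weaker result: any improvement of the base 2 carries over to a class of constraint satisfaction problems.

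*Key words and phrases.* Minimum maximal flow, efficient set, extension complexity, exact algorithm, electrical network.

## 1. Introduction

Take a directed network with source $s$, sink $t$, $m$ further nodes called *inner nodes*, $n$ arcs and a capacity vector $c\ge0$. Parallel arcs are allowed. If $A$ is the incidence matrix of the inner nodes, the feasible flows form the polytope
$$X=\{\,x\in\mathbb R^n\mid Ax=0;\ 0\le x\le c\,\}.$$
Let $X_M$ be the set of *maximal flows*, the elements of $X$ that are maximal in the componentwise order. We study the problem

$$P(d)\qquad\left|\begin{array}{ll}\min & dx\\ \text{s.t.}& x\in X_M.\end{array}\right.$$

When $dx$ is the net flow out of $s$, this is the minimum maximal flow problem, denoted by $P$. It measures how low the throughput can be when flow, once sent, cannot be withdrawn; see Iri [10] and Shi and Yamamoto [16]. When $d$ is positive on the arcs leaving $s$ and zero elsewhere, we call $dx$ a *weighted flow value*.

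Problem $P$ is NP-hard. It has been attacked by optimization over the efficient set [17], outer approximation [18] and mixed integer programming [14]. The closest work to ours is that of Gotoh, Thoai and Yamamoto [9]. They proved that each maximal flow maximizes $\lambda x$ over $X$ for some $\lambda\in\{1,\dots,n\}^n$, which reduces $P(d)$, for any $d$, to an enumeration of $n^n$ weights. To avoid the enumeration they developed linear program relaxations and a branch and bound method.

How much of such an enumeration can be avoided in the worst case? We know of no earlier answer beyond NP-hardness. It is easy to replace the weights by $(m+1)!$ node orders. One might then expect dynamic programming over subsets to reduce the count to $2^{O(m)}$, as it does for the linear ordering polytope [4]. We show that this fails.

1. **Linear programs (Theorem 4.1, unconditional).** Up to an arbitrarily small loss in the exponent, the worst-case size of a linear program describing $\operatorname{conv}X_M$ is $m!$, and it is $2^m$ for acyclic networks. The lower bounds use polynomially many arcs, including parallel ones.
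2. **Algorithms (Theorem 5.1, conditional).** Let $L$ be the input length. Unless $\mathrm{FPT}=\mathrm W[1]$, Problem $P(d)$ has no $m^{o(m)}L^{O(1)}$ algorithm, and no $2^{o(m)}L^{O(1)}$ algorithm even for weighted flow values on acyclic networks. Reducing either exponent by a constant factor would speed up constraint satisfaction uniformly over all arities. Here the number of parallel arcs may be exponential in $m$.
3. **The unweighted problem (Theorem 5.3).** Improving the base 2 for Problem $P$ would improve it for systems of $o(N)$ arbitrary constraints, each on at most $\frac13\log_2N$ of $N$ binary variables. This is weaker evidence, since it does not rest on a standard hypothesis.

We do not use the Exponential Time Hypothesis, which has been refuted in recent preprints [8, 15].

The main step is to build networks in which a very large family of orders, or of cuts, gives maximal flows of exactly equal cost, while single arcs reveal prescribed information about the order or cut. A small change of the costs can then store arbitrary tables.

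Section 2 gives the upper bounds and Section 3 the two constructions. Sections 4 and 5 apply them to linear programs and to algorithms. Section 6 lists what remains open.

## 2. Equivalent Problem Formulations

The facts in this section are elementary. Merge $s$ and $t$ into one node $o$, so that arcs between them become loops. Then $X$ is the set of circulations of the merged network. An arc $h$ is *saturated* if $x_h=c_h$ and *empty* if $x_h=0$. The necessity part of the next lemma is Lemma 2.2(i) of [9].

**Lemma 2.1.** *A flow $x\in X$ is maximal if and only if its unsaturated arcs contain no directed cycle of the merged network.*

*Proof.* Flow can be added along any such cycle. Conversely, if $x'\in X$, $x'\ge x$ and $x'\ne x$, then the support of the circulation $x'-x$ contains such a cycle. □

A *ranking* is a bijection $\rho$ from the nodes of the merged network to $\{0,\dots,m\}$. Define the possibly empty face
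$$F_\rho=\{\,x\in X\mid \text{every arc }(u,v)\text{ with }\rho(u)\ge\rho(v)\text{ is saturated}\,\}.$$
For a set $S$ of inner nodes, give level 2 to $S$, level 1 to $o$ and level 0 to the other nodes. Let $F_S$ be the face on which the loops at $o$ and all arcs from a higher to a lower level are saturated.

**Theorem 2.2.**

*(i) $X_M=\bigcup_\rho F_\rho$.*

*(ii) If the original network is acyclic, then $X_M=\bigcup_SF_S$.*

*(iii) If $d$ vanishes on all arcs between inner nodes, then $dx$ has the same minimum over $X_M$ and over $\bigcup_SF_S$.*

*Hence $P(d)$ reduces to $(m+1)!$ minimum cost flow problems, and to $2^m$ in cases (ii) and (iii).*

*Proof.* Part (i) follows from Lemma 2.1 by topological sorting. We have $F_\rho\subseteq F_S$ for $S=\{v\mid\rho(v)>\rho(o)\}$. For $x\in F_S$, a cycle of unsaturated arcs stays on one level and avoids $o$. In case (ii) there is no such cycle. In case (iii), saturating such cycles one after another makes $x$ maximal without changing $dx$. □

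We shall use the usual optimality criterion for minimum cost flows [1]. For node potentials $\pi$ with $\pi_s=\pi_t=0$, the *reduced cost* of $h=(u,v)$ is $\bar d_h=d_h+\pi_u-\pi_v$.

**Lemma 2.3.** *Let $\bar x\in X$ and let $H$ be a set of arcs. Suppose that, outside $H$, arcs of positive reduced cost are empty and arcs of negative reduced cost are saturated. Then $\bar x$ minimizes $dx$ among the feasible flows that agree with it on $H$.*

*Proof.* On $X$ we have $dx=\bar dx$, and $\bar x$ minimizes each term of $\bar dx$ outside $H$. □

## 3. Networks That Store Tables

A *table* is a function $f:\mathbb Z\to[0,1]$. Write $\partial f(\tau)=f(\tau)-f(\tau-1)$, so that $|\partial f|\le1$.

**Definition 3.1.** Let $\Phi$ be a finite family of integer functions on a finite set $Z$. A network *displays* $\Phi$ if it has maximal flows $x^z$, $z\in Z$, with the following property. For every choice of tables $f_\varphi$, $\varphi\in\Phi$, there are a vector $d$ and a number $\gamma$ such that
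$$dx^z=\gamma+\sum_{\varphi\in\Phi}f_\varphi(\varphi(z))\quad(z\in Z),\qquad \min_{x\in X_M}dx=\min_{z\in Z}dx^z. \tag{3.1}$$

Note that neither the network nor the flows $x^z$ depend on the tables. Both constructions below use the classical representation of a convex cost by parallel arcs of increasing cost [1, Chapter 14].

### 3.1. General Networks

Let $U$ be the disjoint union of $b$ *classes* $U_1,\dots,U_b$ of $g\ge2$ nodes each, and put $N=gb$. Let $Z$ consist of the vectors $\sigma\in\mathbb Z^U$ that map each class bijectively onto $\{1-g,3-g,\dots,g-1\}$. Then $|Z|=(g!)^b$. Each $\sigma\in Z$ sums to zero on every class, and $\sum_u\sigma_u^2$ is constant on $Z$.

Consider forms $\ell_j(\sigma)=\sum_u\ell_{ju}\sigma_u$, $j=1,\dots,k$, with integer coefficients of absolute value at most an integer $\beta\ge1$. Put $\ell_0=0$ and $G_{uv}=\sum_j\ell_{ju}\ell_{jv}$. Call the forms *balanced* if
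$$\sum_j\ell_j=0,\qquad G_{uv}=0\ \text{ for distinct }u,v\text{ in the same class}. \tag{3.2}$$

**Theorem 3.2.** *For balanced forms there is a network with $N+k$ inner nodes that displays the differences $\ell_j-\ell_i$, $0\le i<j\le k$. Its capacities are integers. The capacities, the number of arcs and the construction time are bounded by a polynomial in $N+k+\beta$. For tables with values in $\{0,1\}$, so is the time needed to compute $d$ and $\gamma$.*

The inner nodes will be $U$ and $1,\dots,k$, and the index $0$ will stand for $o$. We first place an electrical network on these nodes. Put $\nu=2N\beta+k+1$, and associate with $\sigma\in Z$ the potentials
$$\pi_o=0,\qquad \pi_j=\ell_j(\sigma),\qquad \pi_u=\nu\sigma_u\quad(u\in U).$$

**Lemma 3.3.** *There are integers $a_{uv}=a_{vu}\ge0$ and $\kappa>0$, independent of $\sigma$ and polynomially bounded in $N+k+\beta$, such that:*

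*(i) $a_{uv}=0$ within each class, and $a_{ij}\ge1$ for $0\le i<j\le k$;*

*(ii) for all $\sigma\in Z$, the sum $\sum_va_{wv}(\pi_w-\pi_v)$ equals $\kappa\sigma_w$ if $w\in U$, and equals $0$ if $w\in\{1,\dots,k\}$;*

*(iii) the energy $\sum_{\{u,v\}}a_{uv}(\pi_u-\pi_v)^2$ is constant on $Z$.*

*Proof.* For distinct $i,j\in\{1,\dots,k\}$ and $u\in U$ set
$$a_{ij}=\nu,\qquad a_{oj}=\nu\Big(N\beta+1-\sum_{v\in U}\ell_{jv}\Big),\qquad a_{uj}=\nu(\beta+\ell_{ju}).$$
For $u,v\in U$ set $a_{uv}=k\beta^2-G_{uv}$ if they lie in different classes, and $a_{uv}=0$ otherwise. These numbers are nonnegative and satisfy (i). The numbers $a_{uo}$ will be chosen last.

At node $j$, use $\sum_i\ell_i=0$ and $\sum_u\sigma_u=0$. The sum in (ii), divided by $\nu$, becomes
$$k\ell_j+\Big(N\beta+1-\sum_u\ell_{ju}\Big)\ell_j+\Big(N\beta+\sum_u\ell_{ju}\Big)\ell_j-\nu\ell_j=0.$$

For $u$ in a class $U_r$, condition (3.2) and the zero class sums give
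$$\sum_va_{uv}\pi_v=\nu\sum_{v\in U}G_{uv}\sigma_v+\nu\sum_{v\in U\setminus U_r}(k\beta^2-G_{uv})\sigma_v=\nu G_{uu}\sigma_u.$$
Thus the sum in (ii) at $u$ is $\nu(\sum_va_{uv}-G_{uu})\sigma_u$. Choose the integers $a_{uo}\ge0$ as small as possible so that the parenthesis has the same positive value for all $u$. This defines $\kappa$ and proves (ii).

Finally, the energy equals $\sum_w\pi_w\sum_va_{wv}(\pi_w-\pi_v)=\kappa\nu\sum_u\sigma_u^2$. □

*Proof of Theorem 3.2.* Let $R=2\nu g$, which bounds every potential difference. List the nodes as $o,1,\dots,k,U_1,\dots,U_b$. The network has three kinds of arcs.

* For each ordered pair $(u,v)$ of distinct nodes in one class, there is an *order arc* from $u$ to $v$ of capacity $\kappa$.
* If $u$ precedes $v$ and $a_{uv}>0$, there are $2R$ *gauge arcs* from $u$ to $v$. They are indexed by $\tau=-R+1,\dots,R$ and have capacity $a_{uv}$ each.
* For each pair with gauge arcs there is one *return arc* from $v$ to $u$ of capacity $Ra_{uv}$.

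Arcs leaving $o$ start at $s$, and arcs entering $o$ end at $t$.

Define $x^\sigma$ by saturating all return arcs, the order arcs $(u,v)$ with $\sigma_u>\sigma_v$, and the gauge arcs from $u$ to $v$ with $\tau\le\pi_v-\pi_u$. All other arcs are empty.

The gauge and return arcs of a pair carry a net flow $a_{uv}(\pi_v-\pi_u)$ from $u$ to $v$. The order arcs carry a net flow $\kappa\sigma_u$ out of $u$. So $x^\sigma$ is feasible by Lemma 3.3(ii). An unsaturated arc either increases $\sigma$ within a class, or goes to a later member of the list $o,1,\dots,k,U_1,\dots,U_b$. So $x^\sigma$ is maximal by Lemma 2.1.

Given tables $f_{ij}$, define a cost vector $d^1$ that vanishes on order and return arcs. A gauge arc of index $\tau$ costs $2\tau-1$. If it goes from $i$ to $j$ with $0\le i<j\le k$, add $\partial f_{ij}(\tau)/a_{ij}$. The sums over $\tau$ telescope:
$$d^1x^\sigma=\sum_{\{u,v\}}a_{uv}\big((\pi_v-\pi_u)^2-R^2\big)+\sum_{i<j}\big(f_{ij}(\ell_j(\sigma)-\ell_i(\sigma))-f_{ij}(-R)\big). \tag{3.3}$$
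The first sum is constant by Lemma 3.3(iii).

For the potentials $2\pi$, the reduced cost of a gauge arc differs from $2(\tau-\pi_v+\pi_u)-1$ by at most 1. It is therefore nonpositive on the saturated gauge arcs and nonnegative on the empty ones. By Lemma 2.3,
$$d^1x\ge d^1x^\sigma\quad\text{if }x\in X\text{ agrees with }x^\sigma\text{ on all order and return arcs}. \tag{3.4}$$

It remains to enforce this agreement. Let $d^0$ be $1$ on order arcs, $-1$ on return arcs and $0$ elsewhere. The value $\gamma_0=d^0x^\sigma$ does not depend on $\sigma$. Put
$$d=Md^0+d^1,\qquad M=2\sum_h|d^1_h|c_h.$$
The first condition of (3.1) follows from (3.3).

By Theorem 2.2, Problem $P(d)$ has an optimal solution $x$ that is a vertex of some $F_\rho$. This is a vertex of $X$ and hence integral. Let $\sigma\in Z$ order each class as $\rho$ does. Then $x$ saturates every order arc that $x^\sigma$ saturates. Consequently $d^0x\ge\gamma_0$, with equality only if $x$ and $x^\sigma$ agree on all order and return arcs. In the case of equality, $dx\ge dx^\sigma$ by (3.4). Otherwise $d^0x\ge\gamma_0+1$, and $dx\ge dx^\sigma$ by the choice of $M$. This proves (3.1). The size bounds are immediate from the construction. □

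**Remark 3.4.** This determines, within a factor $m+1$, how many weights the approach of [9] needs in the worst case.

For a ranking $\rho$, give arc $(u,v)$ the weight $\max\{1,\rho(v)-\rho(u)\}$. Subtracting $\rho(v)-\rho(u)$ does not change $\lambda x$ on $X$. It leaves positive weights on the arcs with $\rho(u)\ge\rho(v)$ and zero elsewhere. Thus the optimal face is $F_\rho$ whenever this is nonempty, and $(m+1)!$ weights suffice.

Conversely, take $b=1$ and $k=0$ above. The midpoint of two distinct flows $x^\sigma$ leaves two opposite order arcs unsaturated and is not maximal. No positive weight is therefore maximized by both, and $m!$ weights are necessary.

### 3.2. Acyclic Networks

Now let $Z=\{0,1\}^N$. Consider forms $\ell_j(z)=\sum_v\ell_{jv}z_v$, $j=1,\dots,k$, with nonnegative integer coefficients. Suppose the coefficients of each form sum to at most an integer $R\ge1$.

**Theorem 3.5.** *Each of the following families is displayed by an acyclic network with $N+k+2$ inner nodes and rational capacities:*

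*(i) the forms $\ell_j$, with $dx$ in (3.1) a weighted flow value;*

*(ii) the differences $\ell_j-\ell_i$, $1\le i<j\le k$.*

*The networks, and for tables with values in $\{0,1\}$ also $d$ and $\gamma$, can be computed in time polynomial in $N+k+R$.*

*Proof.* Put $\theta=0$ in case (i) and $\theta=1$ in case (ii). Let $\mu=1+\theta k$ and $y_j=\ell_j+\theta\sum_i\ell_i$. Then
$$\sum_jy_j^2+\theta\sum_{i<j}(\ell_j-\ell_i)^2=\mu\Big(\sum_j\ell_j^2+\theta\Big(\sum_j\ell_j\Big)^2\Big)=\sum_{u,v}G_{uv}z_uz_v \tag{3.5}$$
for a symmetric matrix $G\ge0$. Parallel arcs will produce this quadratic cost, and the rest of the network will cancel it.

Choose even positive integers $p_v$ such that $p_u\ne p_v$ whenever $u\ne v$ and $G_{uv}>0$. For example, $p_v=2v$ will do. Put $\Omega=\max_vp_v$.

The inner nodes are a node $v$ for each variable, a node $j$ for each form, and two nodes $s',t'$. The table lists the arcs, their costs and the flow $x^z$. Rows 12–14 are present only in case (ii), once for each pair $i<j$. In that case we take $f_j=0$.

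| | arc | capacity | cost | flow in $x^z$ |
|---|---|---|---|---|
| 1 | $s\to j$, for $1\le\tau\le(1+3\theta k)R+1$ | $1$ | $\Omega+2\tau-1+\partial f_j(\tau)$ | $1$ if $\tau\le y_j$, else $0$ |
| 2 | $j\to v$ | $\mu\ell_{jv}$ | $0$ | $\mu\ell_{jv}z_v$ |
| 3 | $u\to v$, if $p_u>p_v$ | $w_{uv}=\dfrac{2G_{uv}}{p_u-p_v}$ | $0$ | $w_{uv}$ if $z_u\ne z_v$, else $0$ |
| 4 | $s\to v$ | $2\Theta$ | $p_v$ | $2\Theta$ if $z_v=1$, else $\Theta+\delta_v$ |
| 5 | $v\to t$ | $\Theta+q_v$ | $0$ | $2\Theta-\delta_v$ if $z_v=1$, else $\Theta+q_v$ |
| 6 | $t'\to v$ | $q_v$ | $0$ | $q_v(1-z_v)$ |
| 7 | $s\to t'$ | $q$ | $1$ | $q$ |
| 8 | $t'\to t$ | $q+1$ | $0$ | $0$ |
| 9 | $t'\to s'$ | $q$ | $0$ | $\sum_vq_vz_v$ |
| 10 | $s\to s'$ | $q+1$ | $1$ | $\sum_vq_v(1-z_v)$ |
| 11 | $s'\to t$ | $q$ | $0$ | $q$ |
| 12 | $i\to j$, for $-R<\tau\le R$ | $1$ | $2\tau-1+\partial f_{ij}(\tau)$ | $1$ if $\tau\le\ell_j-\ell_i$, else $0$ |
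| 13 | $s\to i$ | $R$ | $0$ | $R$ |
| 14 | $j\to t$ | $R$ | $0$ | $R$ |

Here $\Theta$ is one plus the total capacity in rows 2 and 3. The number $\delta_v$ is the net outflow of $v$ along those rows, so $|\delta_v|\le\Theta$. Further, $q=\sum_vq_v$, where
$$q_v=\Omega\mu\sum_j\ell_{jv}+G_{vv}+p_v\Theta+\sum_{u:\,p_u>p_v}w_{uv}p_u-\sum_{u:\,p_u<p_v}w_{vu}p_u. \tag{3.6}$$
The last sum is at most $(p_v-2)\Theta$, so $q_v\ge2\Theta$.

A topological order is given by $s,t',s'$, the form nodes in increasing order, the variable nodes by decreasing $p_v$, and $t$. In case (i) the costs are positive on the arcs leaving $s$ and zero elsewhere.

*Feasibility.* The capacity constraints follow from $|\delta_v|\le\Theta$ and $q_v\ge2\Theta$. Conservation at $v$, $s'$ and $t'$ is read off the table. At node $j$, the terms $R$ from rows 12–14 cancel, and conservation reduces to the identity
$$y_j+\theta\sum_i(\ell_j-\ell_i)=\mu\ell_j.$$

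*Maximal flows.* Let $S_z$ consist of $s$, $s'$, all form nodes and the variable nodes with $z_v=0$. The flow $x^z$ saturates every arc leaving $S_z$. As the network is acyclic and has no $t$–$s$ path, $x^z$ is maximal.

Conversely, let $x$ be maximal, and let $S$ be the set of nodes reachable from $s$ along unsaturated arcs. Then $t\notin S$. The capacity from $s$ to $s'$ exceeds the total capacity leaving $s'$, and the same holds for every form node. So these nodes lie in $S$. The arc $t'\to t$ is never saturated, so $t'\notin S$. Hence $S=S_z$ for some $z$, and $x$ agrees with $x^z$ on the arcs leaving $S_z$.

*Optimality.* Take the potentials
$$\pi_{s'}=\pi_{t'}=1,\qquad\pi_j=\Omega+2y_j(z),\qquad\pi_v=p_v(1-z_v).$$
For the arcs not leaving $S_z$, the reduced costs are as follows.

* In rows 1 and 12 they are nonpositive on saturated arcs and nonnegative on empty ones, because $|\partial f|\le1$ and $y_j-y_i=\ell_j-\ell_i$.
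* In rows 2 and 8 they are nonnegative, and the arcs are empty.
* In row 3 they are positive, negative and zero for $(z_u,z_v)=(0,0)$, $(1,0)$ and $(1,1)$, respectively.
* In row 6 they are negative for $z_v=0$ and positive for $z_v=1$.
* In row 13 they are negative, and in rows 4, 5, 9 and 10 they vanish.

Lemma 2.3 gives $dx\ge dx^z$, which is the second condition of (3.1).

*Cost.* Up to constants, rows 1 and 12 contribute the table values, the quadratic form (3.5), and $\Omega\sum_jy_j=\Omega\mu\sum_j\ell_j$. Row 4 contributes
$$\sum_vp_v\Theta(1+z_v)+\sum_{p_u>p_v}w_{uv}\big(p_u(1-z_u)z_v-p_vz_u(1-z_v)\big).$$
Here $z_uz_v$ has coefficient $-w_{uv}(p_u-p_v)=-2G_{uv}$, which cancels the corresponding term of (3.5). Row 10 contributes $\sum_vq_v(1-z_v)$, and row 7 a constant. Since $z_v^2=z_v$, definition (3.6) cancels all linear terms. Only the table values and a constant remain. □

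## 4. Linear Program Formulations

The *extension complexity* $\operatorname{xc}(K)$ of a polytope $K$ is the least number of inequalities describing a polyhedron that maps linearly onto $K$. Equations are not counted. Any linear relaxation of $X_M$ whose constraints do not depend on $d$, and which is exact for every $d$, has at least $\operatorname{xc}(\operatorname{conv}X_M)$ inequalities.

**Theorem 4.1.** *For every network, $\operatorname{xc}(\operatorname{conv}X_M)\le(2n+1)(m+1)!$. For acyclic networks, $\operatorname{xc}(\operatorname{conv}X_M)\le(2n+1)2^m$.*

*Conversely, for every $\varepsilon>0$ there is $C$ such that, for all large $m$, the networks with $m$ inner nodes and at most $m^C$ arcs, parallel arcs allowed, include*

*(i) one with integer capacities at most $m^C$ and $\operatorname{xc}(\operatorname{conv}X_M)\ge(m!)^{1-\varepsilon}$;*

*(ii) an acyclic one with $\operatorname{xc}(\operatorname{conv}X_M)\ge2^{(1-\varepsilon)m}$.*

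The proof needs a lemma that loses almost nothing in the exponent. It uses the factorization method of Yannakakis [19] and the squared inequalities of Fiorini et al. [6]. Related bounds for constraint satisfaction were proved by Lee, Raghavendra and Steurer [12], and sunflowers were used in lifting arguments by Lovett et al. [13].

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the kernel. The parts outside the kernel are the *petals*. By Erdős and Rado [5], any family of more than $g!\,w^g$ distinct $g$-element sets contains a sunflower with $w+1$ members.

**Lemma 4.2.** *Let $g\ge2$, and let $(T_1,\dots,T_g):Z\to Y^g$ be injective, with $Y$ finite. Suppose a network displays a family that contains, for each $i<j$, a function determining the pair $(T_i,T_j)$. Then*
$$\operatorname{xc}(\operatorname{conv}X_M)+1\ge\frac{|Z|}{\big(3g^2\ln(4|Z|)\big)^g}.$$

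*Proof.* Identify $z$ with the $g$-element set $\{(i,T_i(z))\mid1\le i\le g\}$. For $W\subseteq\{1,\dots,g\}\times Y$, the function $(|W\cap z|-1)^2$ is a sum of functions of the pairs $(T_i,T_j)$. After adding constants and scaling by a common positive factor, these become tables. By (3.1), there is therefore an affine function that is nonnegative on $\operatorname{conv}X_M$ and equals $(|W\cap z|-1)^2$ at every $x^z$.

Put $\xi=\operatorname{xc}(\operatorname{conv}X_M)+1$, and fix a preimage of each $x^z$ in a smallest extension. By Farkas' lemma, our affine function is, on the extension, a nonnegative combination of the $\xi-1$ slacks and the constant 1. Hence
$$(|W\cap z|-1)^2=\sum_{i=1}^{\xi}A_i(W)B_i(z),\qquad A_i,B_i\ge0. \tag{4.1}$$

Let $W$ contain each element independently with probability $1/g$. For every $z$ we have $\Pr[W\cap z=\emptyset]\ge1/4$, and on this event some term of (4.1) is positive. So we can assign to $z$ an index $i$ with
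$$B_i(z)>0,\qquad\Pr[A_i(W)>0\text{ and }W\cap z=\emptyset]\ge\frac1{4\xi}.$$

Suppose that $z^1,\dots,z^w$, with $w\ge2$, have the same index $i$ and form a sunflower. If $A_i(W)>0$, then (4.1) shows that $|W\cap z^l|\ne1$ for every $l$. If also $W\cap z^1=\emptyset$, then $W$ misses the kernel, so it meets no petal in exactly one element.

The petals are nonempty and disjoint. Each is met in exactly one element with probability at least $\frac1g(1-\frac1g)^{g-1}\ge\frac1{3g}$, independently of the others. Thus $1/(4\xi)\le e^{-w/(3g)}$, that is, $w\le3g\ln(4\xi)$.

By the Erdős–Rado theorem, each index is assigned to at most $g!\,(3g\ln(4\xi))^g$ elements. Therefore $|Z|\le\xi(3g^2\ln(4\xi))^g$. This gives the claim if $\xi\le|Z|$, and otherwise the claim is trivial. □

*Proof of Theorem 4.1.* The upper bounds follow from Theorem 2.2 and the disjunctive formulation of Balas [3], which uses $2n+1$ inequalities for each face.

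(i) Fix $b$ and let $g\to\infty$ in Section 3.1. Write $U_r=\{u_{r1},\dots,u_{rg}\}$, and put
$$T_i(\sigma)=\sum_{r=1}^b(2g)^{r-1}\sigma_{u_{ri}},\qquad D=(2g)^b.$$
The numbers $T_i$ determine $\sigma$. Since $|T_j|<D/2$, the difference $DT_i-T_j$ determines $(T_i,T_j)$.

The $4g$ forms $\pm T_i$ and $\pm DT_i$ are balanced, because each involves only one node of each class. Theorem 3.2 gives a network with $m=(b+4)g$, whose capacities and number of arcs are $g^{O(b)}$. As $|Z|=(g!)^b$, Lemma 4.2 yields
$$\ln\operatorname{xc}(\operatorname{conv}X_M)\ge(b-3-o(1))\,g\ln g=\Big(\frac{b-3}{b+4}-o(1)\Big)\ln m!.$$

(ii) Again fix $b$. Take $g$ blocks of $B=\lceil b\log_2g\rceil$ binary variables, so that $N=gB$. Let $T_i$ be the number written in binary by block $i$. The difference $2^BT_i-T_j$ determines $(T_i,T_j)$.

Apply Theorem 3.5(ii) to the $2g$ forms $T_i$ and $2^BT_i$. The network has $m=N+2g+2$ inner nodes and $g^{O(b)}$ arcs. Lemma 4.2 yields
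$$\log_2\operatorname{xc}(\operatorname{conv}X_M)\ge N-(3+o(1))\,g\log_2g=(1-3/b-o(1))\,m.$$

In both cases choose $b$ large in terms of $\varepsilon$. The remaining values of $m$ are reached by adding $o(m)$ isolated nodes. □

## 5. Lower Bounds for Global Optimization Algorithms

In this section all data are rational, and $L$ is the binary length of the input. In the running times of Theorem 5.1(i), $o(m)$ means $m/\omega(m)$ for a computable, nondecreasing, unbounded function $\omega$.

For $p\ge r\ge2$, let $\mathrm{CSP}(r,p)$ be the following problem. There are $p$ variables over a domain of size $D$, and a list of allowed tuples for each set of $r$ variables. One asks whether some assignment is allowed by all lists. Exhaustive search takes about $D^p$ steps. The problem $\mathrm{CSP}(2,p)$ contains $p$-Clique. Solving it in time $f(p)D^{O(1)}$, with $f$ computable, would therefore give $\mathrm{FPT}=\mathrm W[1]$.

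**Theorem 5.1.** *Allow parallel arcs. Call $P(d)$ the general problem, and call its restriction to weighted flow values on acyclic networks the weighted problem.*

*(i) If the general problem can be solved in time $m^{o(m)}L^{O(1)}$, or the weighted problem in time $2^{o(m)}L^{O(1)}$, then $\mathrm{FPT}=\mathrm W[1]$.*

*(ii) Let $0<\alpha<\alpha'<1$. Suppose the general problem can be solved in time $(m!)^\alpha L^{O(1)}$, or the weighted problem in time $2^{\alpha m}L^{O(1)}$. Then for every $r$ and every fixed $p$ sufficiently large in terms of $r$, $\mathrm{CSP}(r,p)$ can be solved in time $O(D^{\alpha'p})$.*

*(iii) If the weighted problem can be solved in time $2^{\alpha m}L^{O(1)}$, then satisfiability of CNF formulas with $N$ variables and $o(N^2)$ literal occurrences can be decided in time $2^{\alpha N+o(N)}$.*

The point of (ii) is that $\alpha'$ does not depend on $r$. The hyperclique hypothesis has been refuted by savings for each fixed arity [2, 7], but we are not aware of a saving uniform in the arity. Part (i) follows the standard route of encoding a clique by a logarithmic parameter; see Lemma 3.1 of Koana and Kumabe [11].

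**Lemma 5.2.** *There are an absolute constant $C_0$ and a computable function $D_0(r,p)$ with the following property. For $D\ge D_0(r,p)$, an instance of $\mathrm{CSP}(r,p)$ reduces in time $D^{C_0r}$ to each of*

*(a) an instance of the weighted problem with $2^m\le D^{p+2}$;*

*(b) an instance of the general problem with $m^m\le D^{p+2}$.*

*In both cases $m$ tends to infinity with $D$, at a computable rate.*

*Proof.* Put $K=\binom pr$. Asymptotic statements refer to $D\to\infty$ with $p,r$ fixed, and all are effective.

(a) Encode each variable by $\lceil\log_2D\rceil$ bits. For each set $I$ of $r$ variables, let $\ell_I$ be the binary number formed by their bits. Its table is 0 on the codes of allowed tuples and 1 elsewhere. Apply Theorem 3.5(i) with $R=(2D)^r$. The optimal value is $\gamma$ exactly when the instance is satisfiable, and $m=p\lceil\log_2D\rceil+K+2$.

(b) Let $g\ge2$ be least with $(g!)^{4K}\ge D$. Then $(2g)^{4Kg}=D^{1+o(1)}$. Give each variable $4K$ classes of size $g$, and encode its values by distinct restrictions of $\sigma$ to these classes.

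For a set $I$ of $r$ variables, let $\ell_I$ have coefficients $1,2g,(2g)^2,\dots$ on the $4Krg$ nodes belonging to $I$, and zero elsewhere. Its value determines $\sigma$ on those nodes, and its coefficients are at most $D^{r+o(1)}$. Define its table as in (a).

To balance the forms, take a Sylvester–Hadamard matrix $H$ of order $g'$, where $g\le g'<2g$. Its entries are $\pm1$, its columns are orthogonal, and its first row consists of ones. Let $i(u)\in\{1,\dots,g\}$ number the nodes within each class. For every $I$ use the forms
$$\pm\sum_uH_{e,i(u)}\,\ell_{Iu}\,\sigma_u,\qquad e=1,\dots,g'.$$
They include $\ell_I$ and satisfy (3.2). Altogether there are at most $4Kg$ forms.

Apply Theorem 3.2 with the given tables on the differences $\ell_I-\ell_0$, and zero tables elsewhere. Again the optimal value is $\gamma$ exactly when the instance is satisfiable. We have $m\le4Kg(p+1)$, and hence $m^m\le D^{p+1+o(1)}$. □

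*Proof of Theorem 5.1.* Let the polynomial factor in the assumed running time be $L^C$, with $C\ge1$.

(i) Apply Lemma 5.2 with $r=2$. Once $D$ exceeds a computable function of $p$, we have $\omega(m)\ge p+2$, and the total time is $O(D^{1+2CC_0})$. Smaller instances are solved by exhaustive search, in time depending only on $p$.

(ii) Lemma 5.2 gives total time $O(D^{\alpha(p+2)+CC_0r})$. The exponent is at most $\alpha'p$ for large $p$.

(iii) Let $w=o(N)$ be the square root of the number of literal occurrences, rounded up. Pack the clauses of length at most $w$ into at most $w+1$ groups, each of total length at most $2w$. For each group take the binary number formed by its variables.

There are at most $w$ longer clauses. For each, take the sum of its unnegated variables plus $N+1$ times the sum of its negated variables. Every form now determines whether its clauses are satisfied, which we record in a table. Theorem 3.5(i) gives an instance with $m=N+o(N)$ and $L=2^{o(N)}$. □

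In Problem $P$, parallel arcs can be merged without changing the optimal value, so they cannot hold large tables. Small tables can still be stored, at the price of a few more nodes.

**Theorem 5.3.** *Suppose Problem $P$ on acyclic networks can be solved in time $2^{\alpha m}L^{O(1)}$. Consider systems*
$$\ell_j(z)\in Y_j\quad(j=1,\dots,k),\qquad z\in\{0,1\}^N,$$
*where $k\le N$, each $\ell_j$ has nonnegative integer coefficients of sum at most $N^{1/3}$, and the sets $Y_j\subseteq\{0,\dots,\lfloor N^{1/3}\rfloor\}$ are arbitrary. Then solvability can be decided in time $2^{\alpha(N+k)+o(N)}$.*

*Proof.* Use the construction of Theorem 3.5(i), with $f_j=0$ on $Y_j$ and $f_j=1$ elsewhere. The optimal weighted value is $\gamma$ if the system is solvable, and at least $\gamma+1$ otherwise.

The graph of pairs with $G_{uv}>0$ has at most $N^{5/3}$ edges. A greedy coloring has an edge between any two color classes, so it uses $O(N^{5/6})$ colors. Take $p_v$ to be twice the color of $v$. The arcs leaving $s$ then have integer weights in $\{1,\dots,W\}$, where $W=O(N^{5/6})$. The total capacity is at most an integer $C=N^{O(1)}$.

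Let $x(i)$ be the total flow on the arcs of weight $i$. A *budget* is a vector $\eta\in[0,C]^W$ of multiples of $1/(2W^2)$ such that $\sum_ii\eta_i<\gamma+1$. There are $2^{O(W\log N)}=2^{o(N)}$ budgets.

The system is solvable if and only if, for some budget $\eta$, some maximal flow satisfies
$$x(i)\le\eta_i\qquad(i=1,\dots,W). \tag{5.1}$$
Indeed, (5.1) implies $dx<\gamma+1$. Conversely, rounding up the numbers $x(i)$ of a maximal flow of cost $\gamma$ adds at most $1/2$ to the weighted sum.

For each budget add nodes $s_1,\dots,s_W,t''$, and let the arcs of weight $i$ start at $s_i$ instead of $s$. With $\bar\eta=\sum_i\eta_i$, add the arcs
$$s\to s_i,\qquad t''\to s_i,\qquad s\to t'',\qquad t''\to t,$$
of capacities $C+1$, $\eta_i$, $\bar\eta$ and $\bar\eta+1$, respectively.

The new network is acyclic, and the arcs $s\to s_i$ and $t''\to t$ are never saturated. So a feasible flow is maximal exactly when it saturates $s\to t''$ and restricts to a maximal flow of the old network. Its value is then $\bar\eta$ plus the flow on the arcs $s\to s_i$. A maximal flow of the old network extends with these arcs empty exactly when it satisfies (5.1).

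It therefore suffices to test, for each budget, whether Problem $P$ has optimal value $\bar\eta$. Each network has $N+k+W+3$ inner nodes. □

**Remark 5.4.** Theorem 5.3 covers $o(N)$ arbitrary constraints on at most $\frac13\log_2N$ variables each, so the sum of the arities may be almost $N\log N$. The bound of Gaspers [8] for constraint satisfaction does not improve on exhaustive search once that sum grows faster than $N\sqrt{\log N}$. We know of no $(2-\varepsilon)^N$ algorithm for these systems, but their hardness is not an established hypothesis.

## 6. Conclusions

For networks with parallel arcs, enumerating node orders gives a linear program for $\operatorname{conv}X_M$ whose exponent cannot be improved. The same holds for enumerating cuts in acyclic networks. Assuming $\mathrm{FPT}\ne\mathrm W[1]$, the orders of growth $m\log m$ for linear objectives and $m$ for weighted flow values are also unavoidable in the exponent of any exact algorithm.

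Two questions remain open. The first is whether the factorial bounds hold without parallel arcs. The second is whether the unweighted problem $P$ can be solved in time $(2-\varepsilon)^mL^{O(1)}$, for which Theorem 5.3 gives an obstacle but not an answer.
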